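# On the least limiting variance of $U$-statistics below $\frac43$ moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pseudo-self-normalized $U$-processes whose projection is in the domain of attraction of the normal law, while the tail of the kernel is only $O(x^{-p})$ for some $1<p<\frac43$. Such a process is approximated in probability by a Wiener process of explicit variance plus an independent process. For every law of the projection in this domain, we construct a fixed kernel for which the independent process vanishes. When the truncated second moment of the projection is asymptotic to $c\log x$, the least variance of a normal limit under $p$ moments is exactly $2(p-1)/(2-p)$. Thus a $U$-statistic can be asymptotically less dispersed than its own projection.

## 1 Introduction

Nasari [16] extended the invariance principle of Miller and Sen [15] to kernels $h$ with $\mathbb E(|h|^{4/3}\log|h|)<\infty$ whose projection is in the domain of attraction of the normal law ($DAN$). He normalized by the root of the sum of the squared projections. The logarithm can be dropped by known results. For the central limit theorem see Koroljuk and Borovskich [14, Remark 4.2.4], and for processes of order 2 see Csörgő, Szyszkowicz and Wang [5]. For any order one can use the Marcinkiewicz laws of Giné and Zinn [9] and Giraudo [10]. These results, like the stable limit theorem of Heinrich and Wolf [12], work by making the nonlinear part of the statistic negligible. The lower bounds of Bentkus, Götze and Zitikis [2] concern rates of convergence, for which the critical exponent is $\frac53$.

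We determine how much of the approximation survives below $\frac43$ moments, where the nonlinear part need not be negligible. For square integrable kernels this part is orthogonal to the projection, so it can only add variance (Hoeffding [13]). When the projection has infinite variance, as [16] allows, it can instead cancel a fixed proportion of the projection. For every projection in $DAN$ and every regularly varying bound of index $-p$, $1<p<\frac43$, on the tail of the kernel, we identify a Wiener component that cannot be cancelled (Theorem 1). We then show that everything else can be (Theorem 2). We know of no earlier result of this kind.

We also examine the $DAN$ hypothesis of [16]. It is necessary for the functional limit theorem for every integrable kernel. Below $\frac43$ moments it is not necessary for the central limit theorem at time 1 (Theorem 3).

## 2 Main results and Background

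Let $X,X_1,X_2,\ldots$ be i.i.d. real random variables with distribution $F$. A *kernel* is a symmetric Borel function $h$ of $m\ge2$ variables with $\mathbb E|h(X_1,\ldots,X_m)|<\infty$. Neither $h$ nor $F$ depends on the sample size. Put $\theta=\mathbb Eh$ and
$$U_k=\binom km^{-1}\sum_{1\le i_1<\cdots<i_m\le k}h(X_{i_1},\ldots,X_{i_m}).$$
The *projection* of $h$ is $g(x)=\mathbb Eh(x,X_2,\ldots,X_m)-\theta$. We assume throughout that $g(X)$ is not a.s. zero. Write
$$Y_k=\frac km(U_k-\theta),\qquad S_k=\sum_{i=1}^kg(X_i),\qquad V_n^2=\sum_{i=1}^ng^2(X_i),$$
with $Y_k=0$ for $k<m$. The pseudo-self-normalized process studied in [16] is $Y_{[nt]}/V_n$, $0\le t\le1$, taken to be 0 if $V_n=0$.

We write $W$ for a standard Wiener process, $\|\cdot\|$ for the sup-norm and $\|\cdot\|_s$ for the $L^s$ norm. Weak convergence of processes is in $D[0,1]$.

**Definition.** We write $g(X)\in DAN$ if $(S_n-A_n)/B_n\to_dN(0,1)$ for some constants $A_n$ and $B_n>0$.

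**Remark 1.** Let $L(x)=\mathbb Eg^2I_{(|g|\le x)}$. Then $g(X)\in DAN$ if and only if $x^2\mathbb P(|g|>x)=o(L(x))$, and if and only if $L$ is slowly varying. In this case we may take $A_n=0$ and $B_n^2\sim nL(B_n)$. The sequence $B_n$ is regularly varying of index $\frac12$, and
$$x\,\mathbb E|g|I_{(|g|>x)}=o(L(x)),\qquad V_n/B_n\to_P1,\qquad S_{[nt]}/B_n\to_dW(t).\tag{1}$$
See [4], [7] and [8]. For regular variation we refer to [3].

Let $H$ be a positive function, regularly varying at infinity with index $-p$, where $1<p\le\frac43$. We consider kernels with
$$\mathbb P(|h(X_1,\ldots,X_m)|>x)=O(H(x)),\qquad x\to\infty,\tag{2}$$
in the range
$$n^2H(nB_n)\to\infty.\tag{3}$$
Condition (3) is automatic when $p<\frac43$. Choose a positive nondecreasing sequence $u_n$, and define $\gamma_n$, by
$$(nu_n)^2H(nu_n)\sim B_n^2,\qquad\gamma_n=\frac{L(u_n)}{L(B_n)}.\tag{4}$$
Such a sequence exists by asymptotic inversion of $x^2H(x)$. It is regularly varying of index $(p-1)/(2-p)$, and (3) is equivalent to $u_n=o(B_n)$. For large $n$ put
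$$\mu_n=\mathbb E\big(g\,\big|\,|g|\le u_n\big),\qquad g_n=(g-\mu_n)I_{(|g|\le u_n)},\qquad Z_n(t)=\frac1{B_n}\sum_{i=1}^{[nt]}g_n(X_i).$$
Then $\mu_n\to0$, $|g_n|\le2u_n$, $\mathbb Eg_n=0$ and $n\mathbb Eg_n^2/B_n^2=\gamma_n+o(1)$.

**Theorem 1.** *Assume $g(X)\in DAN$, (2) and (3). On an extension of the probability space there are, for each $n$, a standard Wiener process $W_n$ and a process $R_n$ independent of $W_n$ such that*

(a) $\displaystyle\sup_{0\le t\le1}|Z_n(t)-\sqrt{\gamma_n}\,W_n(t)|=o_P(1)$;

(b) $\displaystyle\sup_{0\le t\le1}\Big|\frac{Y_{[nt]}}{V_n}-\sqrt{\gamma_n}\,W_n(t)-R_n(t)\Big|=o_P(1)$.

*Consequently, for every $z>0$,*

(c) $\displaystyle\sup_{x\in\mathbb R}\mathbb P\big(|Y_n/V_n-x|\le z\big)\le\mathbb P\big(\sqrt{\gamma_n}\,|W(1)|\le z\big)+o(1)$.

Theorem 1 does not assume convergence, or even tightness, of the $U$-process. The next theorem shows that $\gamma_n$ is best possible for each individual law in $DAN$.

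**Theorem 2.** *Let $F$ be continuous and $m\ge2$. Let $g$ be any Borel function with $\mathbb Eg(X)=0$ and $g(X)\in DAN$, and assume (3). There is a kernel of order $m$ with projection $g$ such that $\mathbb P(|h|>x)=o(H(x))$ and*
$$\sup_{0\le t\le1}\big|Y_{[nt]}/V_n-Z_n(t)\big|=o_P(1).\tag{5}$$
*For this kernel, (b) of Theorem 1 holds with $R_n=0$.*

**Corollary 1.** *In the setting of Theorem 2, suppose that $\gamma_n\to\gamma<1$. For $\sigma\ge0$ the following statements are equivalent:*

(a) $\sigma^2\ge\gamma$;

(b) *$Y_n/V_n\to_dN(0,\sigma^2)$ for some kernel of order $m$ with projection $g$ that satisfies (2);*

(c) *$Y_{[nt]}/V_n\to_d\sigma W(t)$ for some such kernel.*

*If $1<p<\frac43$ and $L(x)\sim c(\log x)^\beta$ with $c,\beta>0$, then*
$$\gamma_n\to\gamma=\Big(\frac{2(p-1)}{2-p}\Big)^{\beta}.$$
*In this case the equivalence remains true with (2) replaced by $\mathbb E|h|^p<\infty$, or by $\mathbb E(|h|^p\log^+|h|)<\infty$.*

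**Theorem 3.** (a) *Let $h$ be any kernel and let $\sigma>0$. If $Y_{[nt]}/V_n\to_dN(0,\sigma^2t)$ for both $t=\frac12$ and $t=1$, then $g(X)\in DAN$.*

(b) *For every continuous $F$, $m\ge2$ and $1<p<\frac43$, there is a kernel of order $m$ with $\mathbb E|h|^p<\infty$ such that $Y_n/V_n\to_dN(0,1)$ but $g(X)\notin DAN$.*

For comparison, Theorems 1 and 3 of [16] give the following.

**Theorem A.** *If $\mathbb E(|h|^{4/3}\log|h|)<\infty$ and $g(X)\in DAN$, then $\max_{k\le n}|Y_k-S_k|/V_n=o_P(1)$ and $Y_{[nt]}/V_n\to_dW(t)$.*

**Remark 2.** If $\mathbb Eg^2<\infty$, then $\gamma_n\to1$. A moment of $h$ of any order $p>1$ then prevents the $U$-statistic from being asymptotically more concentrated than its projection. Under (2), cancellation is therefore confined to the infinite variance case.

We precede the proof of Theorem 1 with two lemmas. The first is standard (cf. [10, Corollary 1.8]). It uses the von Bahr–Esseen inequality [1]: martingale differences $d_i$ satisfy $\mathbb E|\sum d_i|^s\le2\sum\mathbb E|d_i|^s$ for $1\le s\le2$.

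**Lemma 1.** *Let $\omega_1,\ldots,\omega_\nu$ be independent and let $1<s\le2$. For each $J\subset\{1,\ldots,\nu\}$ of size $d\ge1$, let $\xi_J\in L^s$ be a function of $(\omega_i)_{i\in J}$ that integrates to zero in each of these variables. Then*
$$\mathbb E\max_{k\le\nu}\Big|\sum_{J\subset\{1,\ldots,k\}}\xi_J\Big|^s\le C(s,d)\sum_J\mathbb E|\xi_J|^s.$$

**Proof.** The sums form a martingale in $k$. Given $\omega_k$, its $k$th difference is a sum of the same type with $d-1$ in place of $d$. Apply the inequalities of Doob and von Bahr–Esseen, and use induction on $d$. $\square$

For a kernel $f$ of order $m$, let
$$f_r(x_1,\ldots,x_r)=\int f\;d(\delta_{x_1}-F)\cdots d(\delta_{x_r}-F)\,dF^{m-r}.$$
Then $\|f_r\|_s\le2^r\|f\|_s$, and $f_r$ integrates to zero in each variable. Put $Q_k(f)=0$ for $k<m$, and otherwise
$$Q_k(f)=\frac km\sum_{r=2}^m\binom mr\binom kr^{-1}\sum_{i_1<\cdots<i_r\le k}f_r(X_{i_1},\ldots,X_{i_r}).$$
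Hoeffding's decomposition reads $Y_k=S_k+Q_k(h)$ for $k\ge m$.

Although $Q_k$ may be large, it changes little under the following perturbation of the sample. Let $\psi$ satisfy $\int\psi\,dF=0$ and $|\psi|\le\delta\le1$, and let $a_i\in[-1,1]$. Independently for each $i$, replace $X_i$ with probability $(a_i\psi(X_i))^-$ by a new point whose $F$-density is proportional to $(a_i\psi)^+$. Call the result $X_i'$. The pairs $\omega_i=(X_i,X_i')$ are independent, and $X_i'$ has $F$-density $1+a_i\psi$. A prime on a statistic will mean that the same function is evaluated at $X_1',X_2',\ldots$

**Lemma 2.** *Let $1<s<2$, $s'=s/(s-1)$ and $\tau=2/s-1$. With $C=C(m,s)$,*
$$\Big\|\max_{k\le n}|Q_k(f)|\Big\|_s\le Cn^\tau\|f\|_s,\tag{6}$$
$$\Big\|\max_{k\le n}|Q_k'(f)-Q_k(f)|\Big\|_s\le C\big(n^\tau\delta^{1/s}+n^{1/s}\|\psi\|_{s'}+n\|\psi\|_{s'}^2\big)\|f\|_s.\tag{7}$$

**Proof.** For $\phi\in L^s(F)$ write $\phi(X_i')=\mathsf A_i\phi+\mathsf D_i\phi+\mathsf M_i\phi$, where
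$$\mathsf A_i\phi=\phi(X_i),\qquad\mathsf M_i\phi=a_i\int\phi\psi\,dF,\qquad\mathsf D_i\phi=\phi(X_i')-\phi(X_i)-\mathsf M_i\phi.$$
We have $\mathbb E\mathsf D_i\phi=0$ and
$$\mathbb E|\phi(X_i')-\phi(X_i)|^s\le2^{s-1}\int|\phi|^s|\psi|\,dF.$$
Hence, as operators between $L^s$ spaces, $\mathsf A_i$, $\mathsf D_i$ and $\mathsf M_i$ have norms at most $1$, $4\delta^{1/s}$ and $\|\psi\|_{s'}\le1$, respectively. By Fubini's theorem these bounds multiply when the operators act on different variables.

Fix $r\ge2$ and expand $f_r(X_{i_1}',\ldots,X_{i_r}')$ in this way in every variable. Subtracting $f_r(X_{i_1},\ldots,X_{i_r})$ removes the term that contains only $\mathsf A$'s.

Let $I$ and $J$ be disjoint index sets of sizes $j$ and $r-j$. Let $\xi_{I,J}$ be the sum of the remaining terms that have $\mathsf M$ at the indices in $I$, and $\mathsf A$ or $\mathsf D$ at those in $J$. It is a function of $(\omega_i)_{i\in J}$ and integrates to zero in each of these variables. Moreover,
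$$\|\xi_{I,J}\|_s\le Ce_j\|f\|_s,\qquad\text{where }e_0=\delta^{1/s}\text{ and }e_j=\|\psi\|_{s'}^j\text{ for }j\ge1.$$

Let $\nu$ be a power of 2, and consider those $k\ge m$ with $\nu/2<k\le\nu$. For them, $k\binom kr^{-1}\le C\nu^{1-r}$. Apply Lemma 1 to the sum over $J$ with $I$ fixed; when $j=r$ this sum is a single constant. Then apply the triangle inequality to the at most $\nu^j$ sets $I$. The terms with given $r$ and $j$ contribute at most
$$C\nu^{1-r}\nu^j\nu^{(r-j)/s}e_j\|f\|_s=C\nu^{1-(r-j)/s'}e_j\|f\|_s$$
to the $L^s$ norm of the maximum over these $k$.

The factor $\nu^{1-(r-j)/s'}e_j$ is at most $\nu^\tau\delta^{1/s}$ for $j=0$, at most $\nu^{1/s}\|\psi\|_{s'}$ for $j=1$, and at most $\nu\|\psi\|_{s'}^2$ for $j\ge2$. These powers of $\nu$ are positive, so summing over dyadic $\nu\le2n$ gives (7). The same argument, applied to the term containing only $\mathsf A$'s, gives (6). $\square$

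**Proof of Theorem 1.** Define
$$G_n(t)=\sum_{i=1}^{[nt]}(g-g_n)(X_i)+Q_{[nt]}(h),\qquad\rho_n=G_n/V_n.$$
Kolmogorov's inequality gives $\|Z_n\|=O_P(1)$. Hence, by (1),
$$\sup_{0\le t\le1}|Y_{[nt]}/V_n-Z_n(t)-\rho_n(t)|=o_P(1).\tag{8}$$
We show that $\rho_n$ is asymptotically independent of $Z_n$. The idea of deducing independence from invariance under local changes of measure comes from Hájek's convolution theorem [11].

*Step 1: invariance.* Fix a step function $a$ on $[0,1]$ and a constant $K>\sup|a|$. Use the above perturbation with
$$\psi=Kg_n/B_n,\qquad\delta=2Ku_n/B_n\to0,$$
and with $a_i=a(i/n)/K$ for $i\le n$ and $a_i=0$ otherwise. We claim that
$$\|\rho_n'-\rho_n\|=o_P(1).\tag{9}$$

Let $T=nu_n$ and $M=T/B_n$, so that $n\delta=2KM$ and $H(T)\sim M^{-2}$. Fix $1<s_0<p<s_1<2$. Let $(f,s)$ be either $(hI_{(|h|>T)},s_0)$ or $(hI_{(|h|\le T)},s_1)$. By (2) and Karamata's theorem, in both cases
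$$\|f\|_s=O\big(TH(T)^{1/s}\big)=O(B_nM^{-\tau}).\tag{10}$$

For $0<\epsilon<1$ we have
$$\mathbb E|g|^{s'}I_{(|g|\le u)}\le(\epsilon u)^{s'-2}L(u)+u^{s'-2}\big(L(u)-L(\epsilon u)\big).$$
Since $s'>2$ and $L$ is slowly varying, the left side is $o(u^{s'-2}L(u))$. Also $\|g_n\|_{s'}\le2\|gI_{(|g|\le u_n)}\|_{s'}$ and $L(u_n)=O(B_n^2/n)$. It follows that
$$\|\psi\|_{s'}=o(\delta^\tau n^{-1/s'}).$$

Now $\tau=1-2/s'=1/s-1/s'$ and $0<\tau<1/s$. Each of the three terms in parentheses in (7) is therefore $o((n\delta)^\tau)=o(M^\tau)$. By (10), the right side of (7) is $o(B_n)$, while that of (6) is $O(B_n\delta^{-\tau})=o(B_n/\delta)$. Adding the two parts of $h$, we obtain
$$\max_{k\le n}|Q_k'(h)-Q_k(h)|=o_P(B_n),\qquad\max_{k\le n}|Q_k(h)|=o_P(B_n/\delta).$$

The perturbation moves points only within $\{|g|\le u_n\}$, where $g-g_n$ is constant. It thus leaves the partial sums of $(g-g_n)(X_i)$ unchanged. These sums equal $S_{[nt]}-B_nZ_n(t)$, so they are uniformly $O_P(B_n)$. Consequently
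$$\|G_n'-G_n\|=o_P(B_n),\qquad\|G_n\|=o_P(B_n/\delta).$$
Finally,
$$\mathbb E|V_n'^2-V_n^2|\le n\int g^2|\psi|\,dF\le n\delta L(u_n)=O(\delta B_n^2).$$
Thus $V_n'/B_n\to_P1$ and $1/V_n'-1/V_n=O_P(\delta/B_n)$. These estimates prove (9).

*Step 2: independence.* From now on let $Z_n$ be linearly interpolated between the points $k/n$. This changes it by at most $2u_n/B_n$. Regard $(Z_n,\rho_n)$ as an element of $C[0,1]\times\mathbb R^n$, with the sum of the sup-norms. Let $d_n$ be the bounded Lipschitz distance between its law and the product of the laws of $\sqrt{\gamma_n}W$ and $\rho_n$. We prove that $d_n\to0$.

It suffices to do so along subsequences on which $\gamma_n\to\gamma\in[0,1]$. Then $Z_n\to_dZ:=\sqrt\gamma\,W$. This follows from the invariance principle for Lindeberg arrays if $\gamma>0$, and from Kolmogorov's inequality if $\gamma=0$.

The density of the perturbed sample with respect to the original one is
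$$\Lambda_n=\prod_{i=1}^n\big(1+a(i/n)g_n(X_i)/B_n\big).$$
It satisfies $\mathbb E\Lambda_n^2\le\exp(K^2n\mathbb Eg_n^2/B_n^2)=O(1)$. The variables $a(i/n)g_n(X_i)/B_n$ are bounded by $\delta$. The sum of their squares has mean tending to $\gamma\int a^2$ and variance $O(\delta^2)$. Taylor's formula therefore gives
$$\log\Lambda_n=\int_0^1a\,dZ_n-\frac\gamma2\int_0^1a^2\,dt+o_P(1).$$

Take any 1-Lipschitz functions $\phi_n:\mathbb R^n\to[-1,1]$, and put $\xi_n=\phi_n(\rho_n)-\mathbb E\phi_n(\rho_n)$. By (9),
$$\mathbb E\xi_n\Lambda_n=\mathbb E\phi_n(\rho_n')-\mathbb E\phi_n(\rho_n)\to0.$$
The pairs $(\xi_n,Z_n)$ are tight. By uniform integrability, every weak limit point $(\xi,Z)$ satisfies $\mathbb E\,\xi\exp(\int a\,dZ)=0$ for all step functions $a$. Uniqueness of Laplace transforms gives $\mathbb E(\xi\mid Z)=0$. Hence, for every continuity set $A$ of the law of $Z$,
$$\mathbb E\,\xi_nI_{(Z_n\in A)}\to0.\tag{11}$$

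Now let $\Phi_n:C[0,1]\times\mathbb R^n\to[-1,1]$ be arbitrary 1-Lipschitz functions, and let $\epsilon>0$. Choose finitely many disjoint continuity sets $A_j$ of diameter less than $\epsilon$ with $\sum_j\mathbb P(Z\in A_j)>1-\epsilon$, and points $z_j\in A_j$. Applying (11) to $\phi_n=\Phi_n(z_j,\cdot)$, we get
$$\Big|\mathbb E\Phi_n(Z_n,\rho_n)-\sum_j\mathbb P(Z\in A_j)\,\mathbb E\Phi_n(z_j,\rho_n)\Big|\le2\epsilon+o(1).$$
The integral of $\Phi_n$ under the product law is also within $2\epsilon+o(1)$ of this sum. Thus $d_n\to0$.

*Step 3: coupling.* On any separable metric space the Prokhorov distance is at most an absolute constant times the square root of the bounded Lipschitz distance. By Strassen's theorem, two laws on a Polish space at Prokhorov distance less than $\epsilon$ can be coupled to within $\epsilon$, outside an event of probability at most $\epsilon$. For both facts see [6, Sections 11.3 and 11.6].

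We can therefore couple $(Z_n,\rho_n)$, with error $o_P(1)$, to a pair $(\sqrt{\gamma_n}W_n,R_n)$ that has the product law. We realize this pair by sampling from its conditional law given $(Z_n,\rho_n)$, using a uniform variable independent of the $X_i$. This proves (a) and, by (8), also (b).

Conditioning on $R_n$ bounds the left side of (c) by $\mathbb P(\sqrt{\gamma_n}|W(1)|\le z+\epsilon)+o(1)$ for every $\epsilon>0$. Since $\mathbb P(z<v|W(1)|\le z+\epsilon)\le\epsilon/z$ for all $v\ge0$, (c) follows. $\square$

**Remark 3.** Suppose that $g(X)\in DAN$ and (2) hold, but that $n^2H(nB_n)\to0$. Splitting $h$ at $T=nB_n$ makes the right side of (6) equal to $O(B_n(n^2H(nB_n))^{1/s})=o(B_n)$. The conclusions of Theorem A then hold. So (3) covers the range beyond this extension of Theorem A, except for the boundary case in which $n^2H(nB_n)$ tends neither to 0 nor to $\infty$.

We turn to the construction. Let $F$ be continuous and let $g$ be integrable with mean zero, not necessarily in $DAN$. Define $L$ as before, and let $0<u_n\uparrow\infty$ be any regularly varying sequence. Choose a Borel function $\eta$ such that $\eta(X)$ is uniform on $(0,1)$, for instance the distribution function. Choose a Borel function $N\ge1$ such that, for all integers $n\ge1$,
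$$N(x)\le n\iff|g(x)|\le u_n,$$
for instance $N(x)=\min\{n:u_n\ge|g(x)|\}$. Define, up to null sets,
$$\kappa(x,y)=g(x)N(x)I_{(\eta(y)N(x)\le1)},\qquad w(y)=\mathbb E\kappa(X,y),$$
$$h^\circ(x_1,\ldots,x_m)=\frac1{m-1}\sum_{i\ne j}\big(\kappa(x_i,x_j)-w(x_j)\big).$$
Thus the contribution $g(x)$ is carried by a set of partners $y$ of probability $1/N(x)$. A sample of size $n$ contains about the expected number of such partners when $N(x)\ll n$, and usually none when $N(x)\gg n$. In this way a fixed kernel truncates its own projection near $u_n$.

**Lemma 3.** (a) *The kernel $h^\circ$ has mean 0 and projection $g$.*

(b) *If $H$ is regularly varying of index less than $-1$ and $\mathbb P(|g|>u_n)=o(nH(nu_n))$, then $\mathbb P(|h^\circ|>x)=o(H(x))$.*

(c) *Let $1\le l_0\le l$ be integers, and put $g^{(l)}=gI_{(|g|\le u_l)}-\mathbb EgI_{(|g|\le u_l)}$. Outside an event of probability at most $n/l$, the statistics $Y_k$ of $h^\circ$ satisfy*
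$$\max_{m\le k\le n}\Big|Y_k-\sum_{i=1}^kg^{(l)}(X_i)\Big|\le\Delta,$$
*where, with an absolute constant $C$,*
$$\|\Delta\|_{3/2}\le Cn^{1/6}\Big(l_0^{1/3}L(u_{l_0})^{1/2}+l^{1/3}\big(L(u_l)-L(u_{l_0})\big)^{1/2}\Big).$$

**Proof.** We have $\mathbb E|\kappa(x,X)|=|g(x)|$ and $\mathbb E\kappa(x,X)=g(x)$. Hence $\kappa$ and $w$ are integrable and $\mathbb Ew(X)=0$. The function $\kappa(x,y)-w(y)$ integrates to $g(x)$ in $y$ and to 0 in $x$. This gives (a).

If $|\kappa(x,y)|>nu_n$, then $N(x)>n$. This forces $|g(x)|>u_n$ and $\eta(y)<1/n$. Therefore
$$\mathbb P(|\kappa(X_1,X_2)|>nu_n)\le\mathbb P(|g|>u_n)/n=o(H(nu_n)).$$
Consecutive terms of $nu_n$ have ratio tending to 1, so $\mathbb P(|\kappa|>x)=o(H(x))$. Jensen's inequality and Karamata's theorem then give
$$x\,\mathbb P(|w|>2x)\le\mathbb E(|w|-x)^+\le\mathbb E(|\kappa|-x)^+=o(xH(x)).$$
This proves (b).

For (c), put
$$e(x,y)=g(x)I_{(N(x)\le l)}\big(N(x)I_{(\eta(y)N(x)\le1)}-1\big),\qquad\zeta(x,y)=e(x,y)-\mathbb Ee(X,y).$$
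The function $\zeta$ integrates to zero in each variable. Hence $\Gamma_k=\sum_{i\ne j\le k}\zeta(X_i,X_j)$ is a martingale.

If $\eta(y)>1/l$, then $\kappa(x,y)$ vanishes whenever $N(x)>l$. For such $y$ and all $x$,
$$\kappa(x,y)-w(y)=g^{(l)}(x)+\zeta(x,y).$$
The event $\min_{j\le n}\eta(X_j)>1/l$ has probability at least $1-n/l$. On it, for $m\le k\le n$,
$$Y_k=\frac1{k-1}\sum_{i\ne j\le k}\big(\kappa(X_i,X_j)-w(X_j)\big)=\sum_{i=1}^kg^{(l)}(X_i)+\frac{\Gamma_k}{k-1}.$$
We take $\Delta=\max_{2\le k\le n}|\Gamma_k|/(k-1)$.

Let $q(y)=(\mathbb E\zeta^2(X,y))^{1/2}$. We use the familiar decoupling identity
$$\Gamma_\nu=4\cdot2^{-\nu}\sum_{I\subset\{1,\ldots,\nu\}}\ \sum_{j\le\nu,\,j\notin I}\ \sum_{i\in I}\zeta(X_i,X_j).$$
Given $(X_i)_{i\in I}$, the terms of the sum over $j$ are independent and centered. Given $X_j$, so are those of the sum over $i$. The inequalities of von Bahr–Esseen and Jensen give
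$$\mathbb E\Big|\sum_{j\notin I}\sum_{i\in I}\zeta(X_i,X_j)\Big|^{3/2}\le2\nu\,\mathbb E\big(\nu q^2(X)\big)^{3/4}.$$
Thus $\|\Gamma_\nu\|_{3/2}\le C\nu^{7/6}\|q\|_{3/2}$. Doob's inequality on dyadic blocks yields $\|\Delta\|_{3/2}\le Cn^{1/6}\|q\|_{3/2}$.

Finally, $|NI_{(\eta N\le1)}-1|\le\min(N,1/\eta)$. Separating $N\le l_0$ from $l_0<N\le l$, we find
$$q\le\min(l_0,1/\eta)\,L(u_{l_0})^{1/2}+\min(l,1/\eta)\,\big(L(u_l)-L(u_{l_0})\big)^{1/2}.$$
Since $\int_0^1\min(v,1/y)^{3/2}dy\le3v^{1/2}$ for $v\ge1$, (c) follows. $\square$

**Proof of Theorem 2.** Take $h=h^\circ$, with $u_n$ as in (4). By Remark 1,
$$\mathbb P(|g|>u_n)=o\big(L(u_n)/u_n^2\big)=o\big(B_n^2/(nu_n^2)\big)=o(nH(nu_n)).$$
Lemma 3(b) now gives the tail bound.

Fix an integer $K$, and apply Lemma 3(c) with $l=Kn$ and $l_0=[n/K]$. The sequence $L(u_n)$ is slowly varying and is $O(B_n^2/n)$. Hence
$$\|\Delta\|_{3/2}\le CB_n\big(K^{-1/3}+o(1)\big),$$
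$$\mathbb E(g^{(l)}-g_n)^2\le L(u_l)-L(u_n)+\mu_n^2=o(B_n^2/n).$$
The inequalities of Markov and Kolmogorov give, for every $\epsilon>0$,
$$\limsup_{n\to\infty}\mathbb P\Big(\sup_t|Y_{[nt]}/B_n-Z_n(t)|>\epsilon\Big)\le K^{-1}+C\epsilon^{-3/2}K^{-1/2}.$$
Let $K\to\infty$. Since $V_n/B_n\to_P1$ and $\|Z_n\|=O_P(1)$, we obtain (5). The last assertion follows from (a) of Theorem 1. $\square$

**Proof of Corollary 1.** Clearly (c) implies (b), and (b) implies (a) by Theorem 1(c).

Assume (a), and choose a real $\lambda$ with $\gamma+\lambda^2(1-\gamma)=\sigma^2$. With $h^\circ$ from Theorem 2, let
$$h_\lambda(x_1,\ldots,x_m)=(1-\lambda)h^\circ(x_1,\ldots,x_m)+\lambda\sum_{i=1}^mg(x_i).$$
This kernel has projection $g$. It satisfies (2), because $\mathbb P(|g|>x)=o(x^{-2}L(x))$. By (5), uniformly in $k\le n$,
$$Y_k=\sum_{i=1}^k\big((1-\lambda)g_n+\lambda g\big)(X_i)+o_P(B_n).$$

By Remark 1 we can choose $v_n\ge u_n$, with $v_n/B_n\to0$ so slowly that $L(v_n)\sim L(B_n)$ and $n\mathbb E|g|I_{(|g|>v_n)}=o(B_n)$. Replacing $g$ by its centered truncation at $v_n$ changes the sums uniformly by $o_P(B_n)$. The summands are then centered and uniformly $o(B_n)$, and have variance
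$$(1-\lambda^2)L(u_n)+\lambda^2L(v_n)+o(1)=(\sigma^2+o(1))B_n^2/n.$$
The invariance principle for Lindeberg arrays gives (c).

Now let $L(x)\sim c(\log x)^\beta$. The value of $\gamma$ follows from
$$\log u_n/\log B_n\to2(p-1)/(2-p),$$
which holds for every $H$ of index $-p$. For the statements about moments, use $H(x)=x^{-p}$ in the lower bound and $H(x)=x^{-p}(\log x)^{-3}$ in the construction. $\square$

**Remark 4.** The same argument gives joint convergence of $(Y_{[nt]},S_{[nt]})/V_n$, for the kernel $h_\lambda$, to a bivariate Wiener process with cross-covariance $(\gamma+\lambda(1-\gamma))t$. For $\lambda=-1$ both coordinates are standard, and their correlation is $2\gamma-1<1$. The second conclusion of Theorem A then holds, although the first, from which it is derived in [16], fails.

**Proof of Theorem 3.** (a) Let $r_n=V_n^2/V_{2n}^2$, with $r_n=\frac12$ if $V_{2n}=0$. Then $0\le r_n\le1$, and $\mathbb Er_n=\frac12$ by exchangeability. Also $\mathbb P(V_n=0)\to0$.

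Let $(\xi,r)$ be a weak limit point of $(Y_n/V_n,r_n)$. By assumption $\xi$ is $N(0,\sigma^2)$ and $r\xi^2$ has the law of $\xi^2/2$. Hence $r>0$ a.s., and
$$\mathbb E\log r=\mathbb E\log(r\xi^2)-\mathbb E\log\xi^2=\log\tfrac12=\log\mathbb Er.$$
Strict concavity of the logarithm gives $r=\frac12$ a.s. Thus the ratio of $V_n^2$ to its independent copy $\tilde V_n^2=V_{2n}^2-V_n^2$ tends to 1 in probability.

Let $c_n$ be a median of $V_n^2$. Then
$$\tfrac12\,\mathbb P\big(V_n^2>(1+\epsilon)c_n\big)\le\mathbb P\big(V_n^2>(1+\epsilon)\tilde V_n^2\big)\to0,$$
and the lower deviations are treated in the same way. So $V_n^2/c_n\to_P1$. The existence of such constants $c_n$ is equivalent to $g(X)\in DAN$ (see [7, Section VII.7] and [8]).

(b) Choose $\alpha\in(p,2)$ with $2\alpha/(\alpha+1)>p$. Then choose $b\in(0,1/\alpha)$ and $p_1$ such that
$$p<p_1<\frac{1+b\alpha}{1+b}.$$
Since $F$ is continuous, there are Borel functions $g$ and $\chi$ with the following properties: $g(X)$ and $\chi(X)$ are independent, $\chi(X)$ is standard normal, and $g(X)$ is symmetric with $\mathbb P(|g|>x)=x^{-\alpha}$ for $x\ge1$. In particular, $g(X)\notin DAN$.

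The function $g(1-\chi)$ has mean zero, tail $O(x^{-\alpha})$ and truncated second moment $O(x^{2-\alpha})$. Let $h^\circ$ be the kernel of Lemma 3 for this function, with $u_n=n^b$. Part (b) of the lemma, with $H(x)=x^{-p_1}$, gives $\mathbb E|h^\circ|^p<\infty$. Part (c), with $l_0=l=Kn$ and $K$ large, together with Chebyshev's inequality, shows that its statistic $Y_n$ is
$$O_P\big(n^{1/2+b(2-\alpha)/2}\big)=o_P(n^{1/\alpha}).$$

The kernel $h=h^\circ+\sum_{i=1}^m(g\chi)(x_i)$ is in $L^p$ and has projection $g$. Since $V_n\ge\max_{i\le n}|g(X_i)|$, we have $n^{1/\alpha}/V_n=O_P(1)$. Hence, for $h$,
$$\frac{Y_n}{V_n}=\frac1{V_n}\sum_{i=1}^ng(X_i)\chi(X_i)+o_P(1).$$
Given the $g(X_i)$, the first term on the right is exactly standard normal. $\square$

The last example uses, up to a shift, the distribution of the example in [16].

**Example.** Let $X$ have density $|x|^{-3}$ on $|x|\ge1$. For $b>1$ let
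$$h(x,y)=x|x|^{2b}I_{(|y|\ge|x|^b)}+y|y|^{2b}I_{(|x|\ge|y|^b)}.$$
This is the kernel $h^\circ$ with $g(x)=x$, $\eta(y)=y^{-2}$, $N(x)=|x|^{2b}$ and $u_n=n^{1/(2b)}$. By symmetry $w=0$. Direct calculation gives $L(x)=2\log x$, $B_n^2\sim n\log n$ and
$$\mathbb P(|h|>x)=\frac2{b+1}\,x^{-p}\quad(x\ge1),\qquad p=\frac{2b+2}{2b+1}\in\Big(1,\frac43\Big).$$
The sequence $u_n$ satisfies (4) for $H(x)=\frac{2b}{2b+1}x^{-p}\log x$, and $\gamma_n\to1/b=2(p-1)/(2-p)$. By the proof of Theorem 2,
$$\frac{[nt]\,U_{[nt]}}{2\big(\sum_{i=1}^nX_i^2\big)^{1/2}}\longrightarrow_d\frac{W(t)}{\sqrt b},\qquad\text{whereas}\qquad\frac{\sum_{i=1}^{[nt]}X_i}{\big(\sum_{i=1}^nX_i^2\big)^{1/2}}\longrightarrow_dW(t).$$
By Theorem 1, no kernel of any order with this projection and tail $O(x^{-p})$ gives a normal limit of smaller variance.

For $b=2$ the kernel is
$$x^5I_{(|y|\ge x^2)}+y^5I_{(|x|\ge y^2)}.$$
It has all moments of order less than $\frac65$, and its limiting variance is half that of its projection. By Remark 4, the kernel $2h(x,y)-x-y$ then has a standard Wiener limit that is independent of the limit of its own projection.
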